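# On the Connectivity that Forces a Two-Connected Planar Spanning Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every $100\sqrt n$-connected graph with $n$ vertices has a two-connected planar spanning subgraph, which can even be taken series-parallel. The order $\sqrt n$ is best possible. For fixed $k\ge2$ and large $n$, the minimum degree that forces a two-connected planar spanning subgraph in a $k$-connected graph is of order $n/k^2$. For $k=2$ and large $n$ we find the exact threshold: degree greater than $(n+3)/9$ suffices, and graphs used by De Simone and Jünger to define facets are extremal.

**Keywords:** Planar graphs, two-connected graphs, spanning subgraphs, connectivity, minimum degree.

## 1 Introduction

For standard notions and results of graph theory we refer to [7]. Graphs are finite and simple, and a two-connected graph has at least three vertices. For real $k$, a graph is *$k$-connected* if its connectivity is at least $k$. A graph is *series-parallel* if it has no $K_4$ minor; such graphs are planar. We call a graph *good* if it is two-connected and series-parallel. We call it an *obstruction* if it has no two-connected planar spanning subgraph.

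The search for two-connected planar spanning subgraphs comes from automatic graph drawing [11], and it is NP-hard [9]. De Simone and Jünger [6] studied the convex hull $P(K_n)$ of the incidence vectors of these subgraphs of $K_n$. They asked for the part of its structure that is due neither to planarity alone nor to two-connectivity alone. They found facets of this kind of the form $x(F)\ge1$. Such an inequality is valid exactly when $K_n-F$ is an obstruction, and their obstructions are subdivisions of $K_5$ and $K_{3,3}$ in which every subdivided edge is completed to a clique. These graphs are dense, but they have vertex cuts of size two. Is the conflict between planarity and two-connectivity caused only by small cuts? How highly connected, and how dense, can an obstruction be?

A Hamiltonian graph is not an obstruction, so minimum degree $n/2$ rules obstructions out by Dirac's theorem. Complete bipartite graphs show that no connectivity below $n/2$ forces a Hamilton cycle. The closest work below that bound concerns planar subgraphs with many edges. Kühn, Osthus and Taraz [10] showed that minimum degree $C_\varepsilon\sqrt n$ gives a planar subgraph with $(2-\varepsilon)n$ edges, and that minimum degree $\gamma n$ gives one with $2n-C_\gamma$ edges. Allen, Skokan and Würfl [2] found the best $C_\gamma$ for $\gamma<1/2$ and large $n$. The subgraphs in these results need not be connected. We know of no earlier result by which connectivity $o(n)$ forces a two-connected planar spanning subgraph.

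We shall prove the following statements about graphs with $n$ vertices.

- Every $100\sqrt n$-connected graph has a good spanning subgraph, and one can be found in polynomial time (Theorem 1). For $n\ge96$ there are $\lfloor\sqrt{n/24}\rfloor$-connected obstructions (Theorem 2).
- For large $n$, the largest minimum degree of a two-connected obstruction is exactly $\lfloor(n+3)/9\rfloor$. It is attained by the graphs that arise from $K_{3,3}$ in [6] (Theorem 3).
- For every $k\ge2$ and all $n$ large in terms of $k$, the largest minimum degree of a $k$-connected obstruction is $n/k^2$ up to absolute constant factors (Theorems 2 and 4).

The conclusion of the first statement is as strong as one can expect. For $k\le n/3$, the graph $K_{k,n-k}$ is $k$-connected and has no Hamilton cycle. By Euler's formula, it has no three-connected planar spanning subgraph either.

These results restrict every valid inequality $a^Tx\ge b$ for $P(K_n)$ with $b>0$, because the edges with $a_e\le0$ form an obstruction. The largest possible connectivity of this graph is $\Theta(\sqrt n)$. If it is two-connected and $n$ is large, then its minimum degree cannot exceed the value attained by the facets of [6].

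## 2 Spanning subgraphs arising from high connectivity

**Theorem 1** *Let $G$ be a graph with $n$ vertices, minimum degree $\delta\ge100\sqrt n$ and connectivity at least $20n/\delta$. Then every edge of $G$ lies in a good spanning subgraph. In particular, this holds if $G$ is $100\sqrt n$-connected.*

We use two elementary facts.

**(F1)** If two two-connected graphs have in common exactly one edge $ab$ and its ends, then their union is two-connected, with or without $ab$. It is planar, or series-parallel, if both graphs are.

**(F2)** Take a tree with at least two vertices, and join a new vertex to a set of its vertices that includes all leaves. The resulting graph is good.

We shall build a good subgraph out of $O(n/\delta)$ trees, each of which can be rearranged independently of the others. Most of the remaining vertices are then inserted between pairs of vertices of a common tree. This develops an idea used in [2], where vertices are inserted into copies of $K_{2,t}$ whose vertices of degree two can be reordered.

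At degree $\sqrt n$ there is no room to give every vertex its own pair. Our first lemma shows that pairs can be shared. Its proof is a weight argument in the manner of Erdős and Selfridge [8].

**Lemma 1** *Let a finite set be partitioned into $m$ classes, and let $S_1,\dots,S_N$ be subsets with at least $2m+10\sqrt N$ elements each. Then there are disjoint pairs, each contained in a class, such that every $S_j$ contains one of the pairs.*

**Proof.** Put
$$r_j=\sum_Q\max\{0,|S_j\cap Q|-2\},\qquad w_j=\frac1{r_j(r_j+1)},$$
where $Q$ ranges over the classes. Then $r_j\ge10\sqrt N$, and so $\sum_jw_j\le1/100$. We prove by induction on the number of sets that this inequality, with all $r_j$ positive, implies the conclusion. It forces $r_j\ge10$ for all $j$.

If $r_j$ drops by one, then $w_j$ grows by $\lambda_j=2w_j/(r_j-1)$. Since $r_j\ge10$, we have
$$\sum_j\Big(\frac{\lambda_j}{w_j}\Big)^2=\sum_j\frac4{(r_j-1)^2}\le\frac{440}{81}\sum_jw_j<\frac1{18}.\tag{1}$$

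Choose a class $Q$ that contains at least three elements of some set. Write $q_j=|S_j\cap Q|$ and $J=\{j:q_j\ge3\}$. For distinct $x,y\in Q$, define
$$\phi(x)=\sum_{j\in J:\ x\in S_j}\lambda_j,\qquad\psi(x,y)=\sum_{j\in J:\ x,y\in S_j}w_j.$$
We claim that $\psi(x,y)>\phi(x)+\phi(y)$ for some pair. Assume the contrary, and consider the sum over ordered pairs
$$\Sigma=\sum_{x\ne y}\psi(x,y)\min\{\phi(x),\phi(y)\}.$$
For $j\in J$, any two elements of $S_j\cap Q$ satisfy $w_j\le\phi(x)+\phi(y)$. So all but at most one of these elements have $\phi(x)\ge w_j/2$. Hence
$$\Sigma\ge\frac12\sum_{j\in J}(q_j-1)(q_j-2)w_j^2\ge\frac19\sum_{j\in J}q_j^2w_j^2.$$
On the other hand, each term of $\Sigma$ is at most $2\phi(x)\phi(y)$. By the Cauchy–Schwarz inequality and (1),
$$\Sigma\le2\Big(\sum_{j\in J}q_j\lambda_j\Big)^2<\frac19\sum_{j\in J}q_j^2w_j^2.$$
This contradiction proves the claim.

Select a pair $x,y$ as in the claim. Discard the sets that contain both elements; there is at least one. Then delete $x$ and $y$ from the ground set. For a remaining set, $r_j$ changes only if $j\in J$ and $S_j$ contained one of $x,y$, and then it drops by one. The total weight therefore changes by at most $\phi(x)+\phi(y)-\psi(x,y)<0$, and induction applies. ∎

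For a nonempty set $A$, an *$A$-tree* is a tree that contains $A$ and in which every vertex outside $A$ has degree at least two. Every tree that contains $A$ has a subtree that is an $A$-tree.

A *frame* in $G$ is a tuple $(R;A_1,\dots,A_m)$ with the following properties:

- $A_1,\dots,A_m$ are disjoint nonempty sets of vertices of $G$, whose elements are called *ports*;
- $R$ is a set of edges of $G$, each joining ports in two different sets;
- for every choice of disjoint $A_i$-trees $T_i$, not necessarily contained in $G$, the graph $R\cup T_1\cup\dots\cup T_m$ is good.

If all the $T_i$ are subgraphs of $G$, we call this graph a *realization*. A frame is *realizable* if it has a realization.

The next lemma adds many ports at the cost of four new sets. It starts with the pigeonhole argument on disjoint paths that is familiar from the theory of Hamilton cycles (see [5]).

**Lemma 2** *Let $G$ be $(m+1)$-connected, and let $H$ be a realization of a frame $(R;A_1,\dots,A_m)$ with $p>m$ ports. Suppose that $G-V(H)$ has a two-connected subgraph $B$ in which some vertex $h$ has degree $d\ge m$. Then there is a realizable frame with at most $m+4$ sets and at least $p+d$ ports, whose edge set contains $R$.*

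**Proof.** Both $B$ and $H$ have more than $m$ vertices, so they are joined by $m+1$ disjoint paths whose inner vertices avoid both. Two of these end in the same tree $T_i$, say at $a$ and $b$. Their other ends are joined in $B$ by a path that contains $h$. Together this gives an $a$–$b$ path $P$ whose inner vertices lie outside $H$ and include $h$ and another vertex of $B$.

Consider the two subpaths of $P$ strictly between $a$ and $h$, and strictly between $h$ and $b$. One of them may be empty. Since $B-h$ is connected and meets them, they extend to disjoint trees $D_a,D_b$ in $B\cup P$ that cover $V(B\cup P)\setminus\{a,b,h\}$. An empty subpath is left empty.

Delete from $T_i$ an edge of its $a$–$b$ path. This leaves trees $T'\ni a$ and $T''\ni b$, each containing a vertex of $A_i$. Replace $A_i$ by
$$A'=(A_i\cap V(T'))\cup\{a\},\qquad A''=(A_i\cap V(T''))\cup\{b\},$$
and add the set $\{h\}$. For each $c\in\{a,b\}$, proceed as follows.

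- If $D_c$ is empty, add the edge $ch$ of $P$ to $R$.
- Otherwise, let $c'$ be the neighbor of $c$ on $P$, and let $N_c\ne\emptyset$ be the set of neighbors of $h$ in $D_c$. Add the set $A_c=N_c\cup\{c'\}$. Add to $R$ the edge $cc'$ and all edges from $h$ to $N_c$.

We have added at most four sets. All old ports remain ports, and the $d$ neighbors of $h$ in $B$ have become ports. The new sets have disjoint trees in $G$, obtained by pruning $T',T'',D_a,D_b$.

It remains to verify the third property of a frame. Choose arbitrary disjoint trees for all sets of the new tuple; the tree of $\{h\}$ is a single vertex. Join the $A'$-tree and the $A''$-tree by the path $a,h,b$. The result is an $A_i$-tree. Indeed, if $a\notin A_i$, then $|A'|\ge2$, so $a$ now has degree at least two; the same holds for $b$. The old frame thus yields a good graph containing the edges $ah$ and $hb$.

Suppose that $D_c$ is nonempty, and add the edge $cc'$ to the chosen $A_c$-tree. All leaves of the resulting tree lie in $N_c\cup\{c\}$, since $c'$ can be a leaf only if $N_c=\{c'\}$. By (F2), joining $h$ to $N_c\cup\{c\}$ gives a good graph. Glue it on along $ch$ and delete $ch$. By (F1) the graph stays good. After doing this for each nonempty $D_c$, we have exactly the graph prescribed by the new tuple. ∎

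**Proof of Theorem 1.** Write $\mu=n/\delta$ and $\ell=\lceil\delta/4\rceil$. The hypothesis gives
$$1<\mu\le\delta/10^4,\qquad\sqrt n\le\delta/100.$$
Let $e=st$ be the given edge.

*Step 1: the frame.* Call a realizable frame with $m$ sets and $p$ ports *admissible* if $e\in R$ and
$$p\ge3+\ell(m-2)/4.$$
Take a cycle through $e$, and let $t'$ be the other neighbor of $s$ on it. Then $(\{st,st'\};\{s\},\{t,t'\})$ is admissible. Every admissible frame has $m\ge2$, $p>m$ and
$$m\le2+4n/\ell<18\mu.$$
In particular, $m\le\ell$ and $G$ is $(m+1)$-connected.

Choose an admissible frame with as many ports as possible. Then choose a realization $H=R\cup T_1\cup\dots\cup T_m$ of it with as few vertices as possible. Root each $T_i$ at a port. Call a vertex of $H$ *stuck* if it is a root or the only child of a vertex that is not a port. We claim:

(a) every block of $G-V(H)$ has maximum degree less than $\ell$;

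(b) every vertex $u\notin V(H)$ has at most four stuck neighbors in each $T_i$.

If (a) failed, Lemma 2 would give an admissible frame with more ports.

If (b) fails, then $u$ has stuck neighbors $v_1,v_2,v_3,v_4$ in $T_i$ other than the root. Let $v_1$ have the least depth among them. The parents of $v_2,v_3,v_4$ are distinct and are not ports. We may assume that the parents of $v_2$ and $v_3$ differ from $v_1$. Delete these two parents from $T_i$. The component of the root contains $v_1$, and every other component contains $v_2$ or $v_3$. Adding $u$ therefore gives a connected subgraph of $G$ that contains $A_i$ and has fewer vertices than $T_i$. It contains an $A_i$-tree, contrary to the choice of $H$. This proves (b).

*Step 2: movable vertices.* Call a vertex outside $H$ *near* if it has at least $\delta/2$ neighbors in $H$, and *far* otherwise.

Every vertex of $H$ that is not a port has a child. Let each such vertex choose one child as its *heir*, uniformly and independently. Call a vertex of $H$ *movable* if it is neither a root nor an heir.

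By (b), a near vertex $u$ has $\tau\ge\delta/2-4m\ge0.48\,\delta$ neighbors in $H$ that are not stuck. Let $Y$ be the number of heirs among them. If $j$ of these neighbors are children of the same non-port, then its heir is one of them with probability at most $j/2$. This parent contributes a factor of at most $1+j\le2^j$ to the expectation of $3^Y$. Hence that expectation is at most $2^\tau$, and Markov's inequality gives
$$\Pr(Y\ge3\tau/4)\le(16/27)^{\tau/4}\le(16/27)^{12\sqrt n}<1/n.$$
We can therefore fix the heirs so that every near vertex has at least $0.12\,\delta$ movable neighbors.

*Step 3: the far vertices.* Root each component of $G-V(H)$. The *top* of a block is its vertex nearest to the root. Every vertex is a non-top vertex of at most one block.

A far vertex $z$ has more than $\delta/2$ neighbors outside $H$. By (a), more than $\delta/4$ of them are non-top vertices of blocks with top $z$. These sets of neighbors are disjoint for different $z$. So there are fewer than $4\mu$ far vertices.

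We now choose disjoint paths $a,u,z,u',b$, one for each far vertex $z$, where $u,u'$ are near and $a,b$ are movable vertices of the same tree. At any stage, fewer than $8\mu$ near vertices and fewer than $8\mu$ movable vertices have been used. The next far vertex $z$ thus has at least $\delta/2-12\mu\ge m+1$ unused near neighbors. Each of these has at least $0.12\,\delta-8\mu>m$ unused movable neighbors, and hence two in one tree. For two of the near neighbors, $u$ and $u'$, this tree is the same. We choose distinct unused movable neighbors $a$ of $u$ and $b$ of $u'$ in it.

*Step 4: the remaining near vertices.* For each near vertex $u$ not used in Step 3, let $S_u$ be its set of unused movable neighbors. Then
$$|S_u|\ge0.12\,\delta-8\mu\ge36\mu+0.1\,\delta\ge2m+10\sqrt n.$$
Apply Lemma 1 to these sets, with classes given by the trees. Assign to each $u$ a path $a,u,b$, where $\{a,b\}\subseteq S_u$ is one of the resulting pairs.

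Let $M$ be the set of pairs of ends of the paths from Steps 3 and 4. These pairs are disjoint, and each consists of two movable vertices of one tree. Every vertex outside $H$ is an inner vertex of exactly one of the paths.

*Step 5: rearranging the trees.* Order each $T_i$ so that parents precede their children. For each $\{a,b\}\in M$ with $a$ preceding $b$, replace the edge from $b$ to its parent by the edge $ab$, whether or not $ab$ is an edge of $G$.

Every vertex other than the root still has exactly one earlier neighbor, so $T_i$ becomes another tree on the same vertices. Every non-port still has a parent, and it keeps its heir because heirs are not movable. The new tree is therefore an $A_i$-tree. By the definition of a frame, the new trees together with $R$ form a good graph. This graph contains $e$ and every pair of $M$ as an edge, and its edges outside $M$ belong to $G$.

Finally, replace each edge $ab\in M$ by all the paths with ends $a$ and $b$. By (F1) the result is good. It is a spanning subgraph of $G$ containing $e$. ∎

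The proof gives a deterministic polynomial algorithm. Start with the frame obtained from a cycle, and apply Lemma 2 or the exchange in the proof of (b) for as long as (a) or (b) fails. The first operation adds ports. The second keeps the frame and shrinks its realization. So there are $O(n^2)$ operations. The heirs can be chosen by the method of conditional expectations, and all other choices are greedy.

## 3 Obstructions arising from lines over a finite field

The following theorem shows that the order $\sqrt n$ in Theorem 1 cannot be lowered, even if only planarity is required.

**Theorem 2** *For all integers $k\ge2$ and $n\ge24k^2$, there is a $k$-connected obstruction with $n$ vertices and minimum degree at least $n/(24k^2)$.*

**Proof.** Choose a prime $q$ with $3k\le q\le6k$, and let $X=\{1,\dots,k\}\times\mathbb Z_q$. For $0\le a<3k$ and $b\in\mathbb Z_q$, call
$$\{(i,ai+b):1\le i\le k\}$$
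a *line*. There are $3kq=3|X|$ lines. They cover $X$, and any two share at most one point.

Divide $n-kq\ge3kq$ further vertices as evenly as possible into sets $Y_L$, one for each line $L$. Make $X$ and every set $L\cup Y_L$ a clique. The resulting graph is $k$-connected. If $y$ is the least size of a set $Y_L$, then all degrees are at least $y+1$. Moreover, $n\le4kq(y+1)\le24k^2(y+1)$, which gives the bound on the degree.

Let $H$ be a two-connected spanning subgraph, and let $L$ be a line. From a vertex of $Y_L$ there are two paths in $H$ to $X$ that share only their first vertex. They form a path through $Y_L$ between two distinct points of $L$. Different lines give different pairs of points and internally disjoint paths. So $H$ contains a subdivision of a simple graph with $|X|$ vertices and $3|X|$ edges, and $H$ is not planar. ∎

## 4 Obstructions arising from subdivisions of $K_{3,3}$

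Let $n\ge15$, and subdivide the nine edges of $K_{3,3}$ as evenly as possible with $n-6$ vertices. Complete each subdivided edge, including its ends, to a clique, and make the six original vertices a clique. This two-connected graph is an obstruction, and its missing edges define a facet of $P(K_n)$ [6, Theorem 2]. Its minimum degree is $\lfloor(n+3)/9\rfloor$. We show that it is extremal.

**Theorem 3** *For all sufficiently large $n$, every two-connected graph with $n$ vertices and minimum degree greater than $(n+3)/9$ has a two-connected planar spanning subgraph.*

We begin with a statement about nine vertices.

**Lemma 3** *Let $G$ be two-connected, and let $S$ be a stable set of at most nine vertices that lies in no two-connected planar subgraph. For $w\notin S$, let $s(w)$ be the number of neighbors of $w$ in $S$. Then $|S|=9$ and*
$$\sum_{w\notin S}\max\{0,s(w)-1\}\le12.$$

**Proof.** Call a subgraph a *model* if it is a subdivision of $K_{3,3}$ with one vertex of $S$ inside each subdivided edge. We first show that every minimal two-connected subgraph $H$ containing $S$ is a model.

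Since $H$ is nonplanar, its decomposition into three-connected components [14] has a nonplanar component $K$. Thus $H$ arises from $K$ by replacing each edge $ab$ with a graph $H_{ab}$, which is either that edge or a graph for which $H_{ab}+ab$ is two-connected. As $K-ab$ is two-connected, minimality forces $H_{ab}-\{a,b\}$ to meet $S$. So $K$ has at most nine edges. Hence $K=K_{3,3}$, $|S|=9$, and each $H_{ab}-\{a,b\}$ contains exactly one vertex of $S$. There is an $a$–$b$ path in $H_{ab}$ through this vertex, and by minimality $H_{ab}$ is that path.

Define the *excess* of a graph as its number of edges minus its number of vertices. A model has excess three. Adding an ear raises the excess by one, so we obtain:

(∗) every two-connected subgraph that contains $S$ and has excess at most three is a model.

Now let $H$ be a model with as few vertices as possible. Call the six components of $H-S$ *claws*. In $H$, each claw is next to three vertices of $S$, and each vertex of $S$ is next to two claws.

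Let $v\in S$ lie on the subdivided edge $zz'$. Suppose that $v$ has a neighbor $w$ in a claw containing neither $z$ nor $z'$. Delete the edges and inner vertices of the segment from $v$ to $z'$, and add $vw$. We obtain a subdivision of $K_{3,3}-zz'$ with one ear added, which contains $S$ and has excess three. It is not a model, since the remainder of the claw of $z'$ joins two vertices of $S$ through vertices of degree two. This contradicts (∗).

Suppose next that a vertex $w\notin V(H)$ is adjacent to $v$ and to another $v'\in S$. Make the same deletion and add the path $v,w,v'$. Now $v'$ has degree three, and again (∗) is contradicted.

Thus every vertex with $s(w)\ge2$ lies in a claw and has $s(w)\le3$. It suffices to show that no claw $Z$ contains two such vertices $w,w'$. Let $v_1,v_2,v_3$ be the vertices of $S$ next to $Z$.

If $w$ and $w'$ together are adjacent to all three, then after renumbering $v_1,w,v_2,w',v_3$ is a path. Remove from $H$ the branch vertex of $Z$ and the interiors of its three subdivided edges. This leaves a subdivision of $K_{2,3}$. The path, extended along $H$ from $v_1$ and $v_3$, is an ear of this subdivision. We get a two-connected subgraph of excess two containing $S$, contrary to (∗).

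Otherwise both $w$ and $w'$ are adjacent to, say, $v_1$ and $v_2$. Follow $H$ from $v_3$ through $Z$ to one of $w,w'$ without passing the other, and join the end of this path to $v_1$ and $v_2$. Using this in place of $Z$ gives a smaller model, a contradiction. ∎

The next lemma is a variant of a standard decomposition of dense graphs (compare [3]).

**Lemma 4** *For every $\gamma>0$ and every function $f:\mathbb N\to\mathbb N$ there is an $x_0$ such that the following holds for large $n$. Every graph $G$ with $n$ vertices and minimum degree at least $\gamma n$ has a set $X$ of at most $x_0$ vertices such that every component of $G-X$ is $f(|X|)$-connected.*

**Proof.** Start with $X=\emptyset$. While a component has a separating set of fewer than $f(|X|)$ vertices, add that set to $X$. Each step increases the number of components. During the first $\lceil2/\gamma\rceil$ steps, $|X|$ is bounded independently of $n$, so every component has more than $\gamma n/2$ vertices. Hence the process stops within these steps. ∎

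We also use the usual bound on the diameter. A connected graph with at most $n$ vertices and minimum degree at least $\beta n$ has diameter less than $3/\beta$, because the closed neighborhoods of every third vertex of a shortest path are disjoint.

**Proof of Theorem 3.** Let $G$ be such a graph. Apply Lemma 4 with $\gamma=1/9$ and
$$f(x)=g(x)+3600(x+1),\qquad\text{where }g(x)=1000(x+9)^2.$$
Write $x=|X|$ and $\eta=1/(90(x+1))$. The components $Y_1,\dots,Y_r$ of $G-X$ have more than $n/10$ vertices each, so $r\le9$.

Say that $w\in X$ is *attached* to $Y_i$ if it has at least $\eta n$ neighbors there. Every vertex of $X$ is attached to some component. Since $x\eta n<|Y_i|$, we can choose $v_i\in Y_i$ all of whose neighbors in $X$ are attached to $Y_i$. Let $S=\{v_1,\dots,v_r\}$.

We claim that $S\cup X$ lies in a two-connected induced subgraph $G_0$ with at most $g(x)$ vertices. Choose $W\supseteq S\cup X$ with $3\le|W|\le x+9$. For each pair in $W$, take a shortest path joining it. For each inner vertex $w$ of this path, take also a shortest path joining the pair in $G-w$. All these paths have at most 30 vertices. In the graph induced by their union, any two vertices of $W$ lie in a common block. So $W$ lies in one block, which we take as $G_0$.

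If $r=9$, then the degrees in $G$ of the vertices of $S$ sum to more than $n+3$. Hence
$$\sum_{w\notin S}(s(w)-1)>(n+3)-(n-9)=12.$$
All positive terms of this sum come from $X$. So, whatever the value of $r$, Lemma 3 applied to $G_0$ gives a two-connected planar subgraph $H_0\subseteq G_0$ containing $S$.

For each $i$, choose an edge $v_iu_i$ of $H_0$. Then $u_i$ lies in $Y_i$ or is attached to it. Assign every vertex of $X\setminus V(H_0)$ to a component to which it is attached. Let $G_i$ be induced by $v_i$, $u_i$, $Y_i\setminus V(H_0)$ and the vertices assigned to $Y_i$.

For large $n$, the graph $G_i$ has minimum degree at least $\eta n/2\ge100\sqrt n$ and connectivity at least $f(x)-g(x)=40/\eta$. By Theorem 1 it has a good spanning subgraph containing $v_iu_i$. Gluing these subgraphs to $H_0$ by (F1) gives a two-connected planar spanning subgraph of $G$. ∎

## 5 Graphs of fixed connectivity

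For fixed $k$, Theorem 1 requires minimum degree $20n/k$. A second use of Lemma 1 reduces this to the order given by Theorem 2.

**Theorem 4** *There is an absolute constant $C$ such that, for every integer $k\ge2$ and all $n$ large in terms of $k$, every $k$-connected graph with $n$ vertices and minimum degree at least $Cn/k^2$ has a good spanning subgraph.*

We need three known results.

**(R1)** (Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [4].) There is a constant $0<c_0\le1/4$ with the following property. In a $k$-connected graph with $N$ vertices and $c_0k\ge\log N$, a uniformly random set of vertices induces a $c_0k$-connected graph with probability tending to one as $N\to\infty$.

**(R2)** (Aharoni and Berger [1], applied to the complex of matchings of a graph.) Let $\rho$ be the rank function of a matroid on the edge set $E$ of a graph. If every $D\subseteq E$ contains a matching with at least $2(\rho(E)-\rho(E\setminus D))$ edges, then some base of the matroid is a matching.

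**(R3)** (Thomas and Wollan [13].) In a $10j$-connected graph, any $j$ disjoint pairs of vertices can be joined by disjoint paths.

**Lemma 5** *There is an absolute constant $c>0$ with the following property. Let $G$ be $k$-connected, and let its vertex set be partitioned into $r\le ck^2$ cliques, each with more than $k$ vertices. Then $G$ has a good subgraph with at most $k^8$ vertices that contains an edge of each clique.*

**Proof.** Put $s=\lfloor c_0k\rfloor$. By taking $c$ small, we may assume that $k$ is large and $r\le s^2/10^4$. The case $r=1$ is trivial, so let $r\ge2$.

Choose $k+1$ vertices in each clique, and join every two of these sets by $k$ disjoint paths. Shorten each path so that it has at most two vertices in any clique. The chosen vertices and paths induce a $k$-connected graph with at most $k^8$ vertices. Split its vertex set at random. By (R1) and Chernoff's bound, we obtain disjoint sets $U,U'$, each inducing an $s$-connected graph and having at least $s$ vertices in every clique.

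Call an edge between different cliques a *link*. We also view links as edges of a multigraph whose *nodes* are the $r$ cliques. For $X\subseteq U$, let $q(X)$ be the number of components of the multigraph formed by the links of $G[U\setminus X]$. Choose $X$ to maximize $8q(X)-|X|$. Then $|X|\le8r$. Call the node sets of the corresponding components *parts*.

*Two trees in each part.* Let $W$ be a part, and let $E$ be the set of its links in $G[U\setminus X]$. Partition $W$ into $t$ classes. Deleting a vertex cover of the links between different classes raises $q$ by at least $t-1$. So every such cover has at least $8(t-1)$ vertices, and these links contain a matching of size $4(t-1)$.

Consider the matroid on $E$ whose independent sets are the unions of two forests on the nodes. By the matroid union theorem [12], the rank $\rho(E')$ of a set $E'$ is the minimum of $j+2(|W|-t)$ over all partitions of $W$. Here $t$ is the number of classes, and $j$ is the number of links of $E'$ between different classes. Thus $\rho(E)=2(|W|-1)$.

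Given $D\subseteq E$, take a minimizing partition for $E\setminus D$. Then $D$ contains a matching of size at least
$$4(t-1)-j\ge2\big(\rho(E)-\rho(E\setminus D)\big).$$
By (R2), $W$ has two edge-disjoint spanning trees whose links together form a matching in $G[U\setminus X]$. Fix these trees.

*Main parts.* Call a part $W$ *small* if it is not the only part, $|W|\le s/16$, and its cliques contain at most $s/4$ vertices of $X$. At most $1+48r/s$ parts are not small.

Let $W$ be small. Since $G[U]$ is $s$-connected, it has a matching of $s$ links leaving the cliques of $W$. Discard those whose end in $W$ lies in $X$ or is covered by the two trees of $W$. At least $s/2$ links remain; call them the *exits* of $W$. Their other ends lie in $X$, by the definition of a part. Let $S_W$ be the set of these ends.

Select small parts one at a time, as long as there is one for which $S_W$ contains at least $s/4$ vertices outside the sets selected so far. At most $32r/s$ parts are selected. Let $X^*$ be the union of their sets $S_W$. For every $x\in X^*$, fix an exit of a selected part that ends at $x$. These exits form a matching.

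Call a part *main* if it is selected or is not small. There is at least one main part, and there are at most $1+80r/s\le s/20$. Every other part $W$ satisfies
$$|S_W\cap X^*|>s/4\ge2+10\sqrt r.$$
By Lemma 1 with one class, there are disjoint pairs in $X^*$ such that each of these sets contains one. Assign such a pair to each part that is not main, and discard the unassigned pairs.

*The subgraph.* Order the main parts. By (R3), we can join every two consecutive ones by two paths in $G[U']$, with all these paths disjoint. Treat the paths as further edges between nodes. The nodes of the main parts then have two edge-disjoint spanning trees.

For each pair $\{x,x'\}$, add an auxiliary edge $xx'$. Together with the exits fixed at $x$ and $x'$, it forms a path of length three, which we also treat as an edge, possibly a loop, on these nodes. Take all these edges and the first spanning tree, and add a subset of the second tree to make every degree even. The resulting multigraph has an Euler tour.

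The edges of the tour represent disjoint paths. At each visit to a node, join the ends of the two consecutive paths by an edge of that clique. We obtain a cycle that contains all auxiliary edges and an edge of every clique in a main part.

Now let $W$ be another part, with assigned pair $\{x,x'\}$. It has exits $xv$ and $x'v'$. Its first tree and a suitable subset of its second tree have an Euler trail from the node of $v$ to the node of $v'$. As before, this gives an $x$–$x'$ path that contains an edge of every clique of $W$. Its inner vertices lie in $U\setminus X$ and in the cliques of $W$. So these paths are internally disjoint from each other and from the cycle.

Replace every auxiliary edge by the paths of the parts assigned to it. By (F1) we obtain a good subgraph of $G[U\cup U']$, as required. ∎

**Proof of Theorem 4.** Let $C=2/c$ and $\gamma=C/k^2$; we may assume $\gamma<1$. Apply Lemma 4 to the given graph $G$, with $f$ equal to the constant
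$$L=\lceil(31k^8+100)/\gamma^2\rceil.$$
There are $r\le2/\gamma=ck^2$ components. Each vertex of $X$ has at least $\gamma^2n/4$ neighbors in one of them; add it to such a component. This partitions $V(G)$ into sets $V_1,\dots,V_r$, each inducing an $L$-connected graph of minimum degree at least $\gamma^2n/4$.

Complete every $V_i$ to a clique and apply Lemma 5. The resulting good graph has at most $k^8$ vertices and at most $2k^8$ edges. One at a time, replace each of its edges inside a set $V_i$ by a shortest path in $G[V_i]$ that avoids all other vertices used so far.

After the deletion of fewer than $L$ vertices, $G[V_i]$ is connected and has minimum degree at least $\gamma^2n/5$. So each path exists and has length less than $15/\gamma^2$, and at most $31k^8/\gamma^2$ vertices are used in total. We obtain a good subgraph $H_0$ of $G$ with an edge $e_i$ inside each $V_i$.

Delete from $G[V_i]$ all vertices of $H_0$ except the ends of $e_i$. What remains has minimum degree at least $\gamma^2n/5$ and connectivity at least $100/\gamma^2$. For large $n$, Theorem 1 gives it a good spanning subgraph containing $e_i$. Gluing these subgraphs to $H_0$ by (F1) completes the proof. ∎

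We have not determined the degree threshold when $k$ grows with $n$ but remains well below $\sqrt n$. Our results suggest that minimum degree $C(\sqrt n+n/k^2)$ suffices throughout. We also leave open the question, recorded in [6], whether every facet-defining inequality of the two-connected spanning subgraph polytope defines a facet of $P(K_n)$.
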